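# How Much Blur Does a Style Swap Need? Sharp Limits of Editability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) call a content–style encoding of a noisy sample $\epsilon$-editable if, after a style swap, a decoder can reproduce the law of the data given the content, blurred at level $\epsilon$, to within $\epsilon$ in total variation. We determine how much blur is necessary for smooth nonlinear mixing as the noise level $\delta$ tends to zero. The best editability of a disentangled encoding is $(\sqrt{\kappa_1-1}+o(1))\delta$, where $\log\kappa_1$ is the Thompson diameter of an explicit family of covariance matrices. If one style-free code must serve every requested style, the diameter is replaced by twice the circumradius. With $d_Z$ content dimensions, the worst-case ratio of the two blur levels lies between $\sqrt{d_Z}$ and $\sqrt{d_Z+1}$. The ground-truth content encoder attains neither bound: whenever $\kappa_1>1$, its editability under the best decoder is $\Theta(\delta\sqrt{\log(1/\delta)})$.

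## 1 Introduction

Voice converters and image editors commonly encode the content of a sample, discard its style, and decode the content in a new style [2, 3]. Most theory for this design concerns identifiability. It asks which kinds of supervision force the encoder to recover the true content, up to an invertible map [4–7]. Without noise, such an encoder permits perfect editing.

Wang et al. [1] study diffusion models (DMs) in a setting where samples carry Gaussian noise of level $\delta$, and introduce *$\epsilon$-editability* for it. Their definition compares the edited sample with a blurred copy of the data. They give an $O(\sqrt\delta)$ editability guarantee when a second, noiseless view is available, and a finite-sample guarantee for orthogonal linear mixing. For a single noisy view and nonlinear mixing they give no editability guarantee, and we know of no general lower bound.

We ask whether the blur is needed, and how much of it. The obstruction is that the same noise hides more of the content under some styles than under others. An editor that moves a sample into a more revealing style would have to supply detail that it never observed. We turn this observation into three results.

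1. We find the optimal editability, with its exact leading constant. The lower bound holds for all randomized encoders and decoders, and hence for every DM.
2. We find the exact cost of passing through one style-free code instead of converting directly between styles. There is no cost for scalar content. In high dimension the required inflation of the noise variance can be squared.
3. We show that identifying the content exactly loses a factor of order $\sqrt{\log(1/\delta)}$. An optimal encoder instead adds noise whose covariance depends on the style.

Section 2 gives background and Section 3 sets up the problem. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Background: diffusion noise and Gaussian experiments

The Ornstein–Uhlenbeck forward process of a DM takes a sample $X$ to $X_t=e^{-t}X+\sqrt{1-e^{-2t}}N_t$, with $N_t$ standard Gaussian. Blurring a sample means running this process for a short time.

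Write $\varphi_M$ for the density of $\mathcal N(0,M)$ and $\preceq$ for the positive semidefinite order. A draw from $\mathcal N(z,P)$ can be turned into a draw from $\mathcal N(z,Q)$ without knowing $z$ exactly when $P\preceq Q$ [8]. The associated distance on positive definite matrices is the *Thompson metric* [9],
$$d_T(P,Q)=\log\min\{t:\ t^{-1}Q\preceq P\preceq tQ\}.$$

## 3 Editing noisy samples

We use the model of [1]. Independent content $Z\in\mathbb R^{d_Z}$ and style $G\in\mathbb R^{d_G}$ generate a sample and its blurred version,
$$X=\sqrt{1-\delta^2}\,f(Z,G)+\delta N,\qquad \tilde X=\sqrt{1-\epsilon^2}\,X+\epsilon N',$$
where $N,N'$ are independent standard Gaussians. Write $f^{-1}=(\zeta,\gamma)$ for the true content and style maps, and $Y_s=f(Z,G)+sN$. Put
$$\sigma^2=\frac{\delta^2}{1-\delta^2},\qquad \beta^2=(1-\delta^2)(1-\epsilon^2),\qquad \tau=1+\frac{\epsilon^2}{\delta^2(1-\epsilon^2)}.$$
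Then $X/\sqrt{1-\delta^2}=Y_\sigma$, and $(Z,\tilde X/\beta)$ has the law of $(Z,Y_{\sigma\sqrt\tau})$. Thus blurring multiplies the noise variance by $\tau$.

**Definition 3.1 (Editor).** An *editor* draws encodings $(\hat Z,\hat G)$ from $X$ through a Markov kernel. It then draws $\hat X\sim q(\cdot\mid\hat Z,\hat G')$, where $\hat G'$ is an independent copy of $\hat G$. Both kernels may depend on $\delta$, and $\hat Z$ may take values in any standard Borel space. We work in the known-style setting and require $\hat G\to G$ in probability as $\delta\to0$. The editing error is
$$\operatorname{err}(\epsilon)=\mathbb E_Z\,d_{\rm TV}(p_{\tilde X|Z},p_{\hat X|Z}).$$

In the terms of [1], the encodings are *$\epsilon$-editable* if $\operatorname{err}(\epsilon)\le\epsilon$ for some $q$. They are *$(\epsilon,\nu)$-disentangled* if $I(\hat Z;\hat G)\le\epsilon$ and $I(\hat Z,\hat G;X)\ge I(Z,G;X)-\nu$.

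An unconstrained editor could return a blurred copy of its input. Each of the following requirements rules this out.

**Definition 3.2.** As $\delta\to0$, an editor is

- **(D)** *disentangled* if $I(\hat Z;\hat G)\to0$;
- **(S)** *strongly disentangled* if $I(\hat Z,Z;\hat G)\to0$;
- **(F)** *faithful* if $\gamma(\hat X)-\hat G'\to0$ in probability.

Condition (F) says that the output has the requested style. Condition (S) says that the code reveals nothing about the style, even to someone who knows the content. It is the condition behind the editability arguments of [1], which bound $I(\hat Z;\hat G\mid Z)$ and $I(Z;\hat G)$.

**Assumption 3.3.** The map $f$ is a bi-Lipschitz $C^3$ bijection onto $\mathbb R^{d_Z+d_G}$, with bounded second and third derivatives.

**Assumption 3.4.** $Z$ and $G$ have finite second moments. The density $p_Z$ is positive and $C^1$, with integrable gradient. The density $p_G$ is $C^2$, with integrable Hessian and finite Fisher information. We denote its support by $\mathcal G$.

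**Definition 3.5 (Content covariance).** Let $\Sigma(z,g)=(D\zeta\,D\zeta^\top)(f(z,g))$.

- $\kappa_1$ is the least $\kappa$ such that $\Sigma(z,g)\preceq\kappa\Sigma(z,g')$ for all $z$ and all $g,g'\in\mathcal G$.
- $\kappa_2$ is the least $\kappa$ such that every $z$ admits a matrix $S$ with $\Sigma(z,g)\preceq S\preceq\kappa\Sigma(z,g)$ for all $g\in\mathcal G$.

To first order, $\delta^2\Sigma(z,g)$ is the error covariance of the content read from a sample of style $g$. For the sets $\{\Sigma(z,g):g\in\mathcal G\}$, $\log\kappa_1$ is the supremum over $z$ of the Thompson diameter, and $\log\kappa_2$ is that of twice the circumradius. Both $\kappa_i$ are at most $\operatorname{Lip}(f)^2\operatorname{Lip}(f^{-1})^2$. Both equal $1$ for linear $f$, so the effects below do not appear in independent subspace models.

> **Example 1.** Let $Z,G$ be standard Gaussian scalars and $f(z,g)=(z+\sin g,\,g)$. Then $\zeta(x)=x_1-\sin x_2$ and $\Sigma(z,g)=1+\cos^2g$. Hence $\kappa_1=\kappa_2=2$.

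## 4 Theory: the limits of editability

Assumptions 3.3–3.4 hold throughout. The model is fixed and $\delta\to0$.

### 4.1 Optimal editability

**Overview.** Disentanglement and faithfulness, each imposed alone, lead to the same sharp threshold. The proof is in Appendix A.

**Theorem 4.1.**

1. Suppose that along a sequence $\delta\to0$ an editor satisfies (D) or (F), and $\operatorname{err}(\epsilon)\to0$ for some $\epsilon=\epsilon(\delta)$. Then $\liminf\epsilon/\delta\ge\sqrt{\kappa_1-1}$.
2. For every $c>\sqrt{\kappa_1-1}$ there are two editors with $\hat G=\gamma(Y_\sigma)$ and $\operatorname{err}(c\delta)=O(\delta^2)$. One satisfies (F). The other has $I(\hat Z,Z;\hat G)=o(\delta)$.
3. Let $\epsilon^*(\delta)$ be the infimum of those $\epsilon$ for which some $\hat Z$ makes $(\hat Z,\gamma(Y_\sigma))$ both $(\epsilon,0)$-disentangled and $\epsilon$-editable. Then
$$\epsilon^*(\delta)=\big(\sqrt{\kappa_1-1}+o(1)\big)\,\delta.$$

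> **Intuition.** Either requirement makes the input and output styles independent, so every pair of styles occurs. The blurred output cannot locate the content more precisely than the input did. This forces $\Sigma(z,g)\preceq\tau\Sigma(z,g')$. Averaging over the input style does not help, because a rare, imprecise style still controls the tails of the output.

In Example 1, $\epsilon^*(\delta)=(1+o(1))\delta$. The two editors in item 2 share a feature: they know the output style before they discard the input style. We now remove that advantage.

### 4.2 Editing through one style-free code

**Overview.** A disentangled representation is meant to be computed once and then decoded in any requested style. We determine the threshold under (S) and (F) together, and compare it with the previous one. The proofs are in Appendices A and B.

**Theorem 4.2.**

1. Suppose that along a sequence $\delta\to0$ an editor satisfies (S) and (F), and $\operatorname{err}(\epsilon)\to0$. Then $\liminf\epsilon/\delta\ge\sqrt{\kappa_2-1}$.
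2. For every $c>\sqrt{\kappa_2-1}$ there is a faithful editor with $\hat Z\in\mathbb R^{d_Z}$ and $\hat G=\gamma(Y_\sigma)$ such that $I(\hat Z,Z;\hat G)=o(\delta)$ and $\operatorname{err}(c\delta)=O(\delta^2)$.

**Theorem 4.3.** Every model satisfies
$$\kappa_1\le\kappa_2\le\kappa_1\min\{\kappa_1,d_Z\}.$$
Conversely, for every $\kappa>1$ and $d_Z\ge2$ there is a model with
$$\kappa_1=\kappa,\qquad \kappa_2=\kappa\left(\frac{1+\sqrt{\kappa d_Z}}{\sqrt\kappa+\sqrt{d_Z}}\right)^2 .$$
In particular, the supremum of $\sqrt{(\kappa_2-1)/(\kappa_1-1)}$ over models with $\kappa_1>1$ and content dimension $d_Z$ lies in $[\sqrt{d_Z},\sqrt{d_Z+1}]$.

> **Intuition.** A style-free code has a single error ellipsoid. It must contain the ellipsoid of every input style and fit inside the blurred ellipsoid of every output style. Each input ellipsoid can lie inside each output ellipsoid without any one ellipsoid fitting between the two families. Theorem 4.2 shows that non-Gaussian and infinite-dimensional codes do not avoid this obstruction.

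The examples approach the bound $\kappa_1^2$ as $d_Z\to\infty$, and the bound $d_Z\kappa_1$ as $\kappa\to\infty$. Up to a small correction to the shape of its noise, the encoder in Theorem 4.2 is
$$\hat Z=A+\sigma\,\big(S(A)-\Sigma(A,B)\big)^{1/2}N'',\qquad (A,B)=f^{-1}(Y_\sigma),\tag{1}$$
where $S$ is a smooth choice of the matrix in Definition 3.5, with a little slack. It adds the most noise to the styles that show the content best.

### 4.3 Editing with the true content encoder

**Overview.** The analysis in [1] uses the true encoders, applied to a slightly diffused sample, as its reference solution. We compute their editability under the best decoder. The proof is in Appendix C.

**Theorem 4.4.** Suppose $\kappa_1>1$, and let $(\hat Z,\hat G)=f^{-1}(X_{t_0})$ with $0\le t_0=O(\delta^2)$. The infimum of those $\epsilon$ for which $(\hat Z,\hat G)$ is $\epsilon$-editable is
$$\Theta\big(\delta\sqrt{\log(1/\delta)}\big).$$
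The lower bound holds for all decoders, and a faithful decoder attains the upper bound.

> **Intuition.** By dropping the style, the true encoder forgets how accurate its own output is. Its error is a mixture of Gaussians with different covariances. By Cramér's theorem, no independent noise can make that mixture exactly Gaussian. Noise of variance $\tau$ brings it within $e^{-\Theta(\tau)}$ of a Gaussian, so $\tau$ must grow like $\log(1/\delta)$.

The conclusion is unchanged if $\hat Z$ is composed with a measurable bijection, so it covers every encoder that block-identifies the content exactly. The lower bound also survives adding style-independent noise to $\hat Z$, since a decoder could add that noise itself. The dependence on $B$ in (1) is therefore essential.

## 5 Related works

**Disentangled representation learning.** The model and the notions of disentanglement and editability come from [1]. The guarantees there concern trained models, while ours concern what any model can achieve. The impossibility result of [4] led to identifiability theorems based on augmentations [5], multiple domains [6] and Jacobian orthogonality [7]. AutoVC [2] argues that a well-sized bottleneck gives correct conversion in an idealized limit. Bach et al. [10] show that marginal matching does not justify factorized sampling, which is close in spirit to the distinction between (D) and (S). To our knowledge, none of these works determines the blur required by observation noise.

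**Comparison of experiments.** The editing error is a prior-averaged deficiency in the sense of Le Cam [11]. The limit argument in Appendix A follows the idea of Hájek's convolution theorem [12]. Akdemir [13] observes, for two ordered Gaussian domains, that invariance degrades the more informative one. Kolchinsky [14] proves that Gaussian channels are optimal for the Blackwell redundancy and union of Gaussian sources. He describes both by ellipsoids and notes the role of Kadison's theorem [15] that $\preceq$ is not a lattice order. Theorem 4.2 concerns a two-sided problem, in which one channel must lie between two families, and it holds for nonlinear models.

**Approximate Gaussianization.** Lou, Bresler and Pananjady [16] turn Laplace, Erlang and uniform location models into Gaussian ones with exponentially small error, by taking the positive part of a signed kernel. We use their positive-part device, with a different kernel for Gaussian covariance mixtures. Our matching lower bound adapts the truncation method of Sapogov's stability theorem for Cramér's decomposition; see [17].

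## 6 Conclusion

Blur is necessary for editing whenever the precision of the content depends on the style. The amount is governed by a diameter for direct conversion and by a circumradius for conversion through a style-free code. Exact content identification costs a further unbounded factor.

Two questions remain open. Our constructions use $f$ and $p_G$, and we do not show that a training objective finds them. Also, under (D) and (F) together, our bounds place the threshold between $\sqrt{\kappa_1-1}$ and $\sqrt{\kappa_2-1}$. They determine it only when $\kappa_1=\kappa_2$, as for scalar content.

## A Proof of Theorems 4.1 and 4.2

Write $k=d_Z$. Constants may depend on the model and on fixed parameters such as $c$, but not on $\delta$ or $z$. For measures, "within" refers to total variation. Note that $\operatorname{err}(\epsilon)$ is the distance between the laws of $(Z,\hat X)$ and $(Z,\tilde X)$.

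### A.1 Main proof

Let $\omega(b)=1+|\nabla\log p_G(b)|$, with $\omega=1$ where $p_G=0$. Then $\mathbb E\,\omega(G)^2<\infty$. Call a pair of measurable fields $(M,h)$ *admissible* if:

- $M(z,b)$ is a symmetric $k\times k$ matrix with $C^{-1}I\preceq M\preceq CI$, and is $C^2$ in $z$ with bounded first and second derivatives;
- for each multi-index with $|\alpha|\in\{1,3\}$, the scalar $h_\alpha(z,b)$ is bounded by $C\omega(b)$ and is $C\omega(b)$-Lipschitz in $z$.

Set
$$\Phi_{M,h}(w\mid z,b)=\varphi_{M(z,b)}(w)+\sigma\sum_{|\alpha|\in\{1,3\}}h_\alpha(z,b)\,\partial^\alpha\varphi_{M(z,b)}(w).$$
A random pair $(A,B)$ has *type $(M,h)$* if, given $Z=z$, the law of $((A-z)/\sigma,B)$ is within $O(\sigma^2)$ of $p_G(b)\Phi_{M,h}(w\mid z,b)$, uniformly in $z$.

We use four lemmas, proved in Sections A.2–A.5.

**Lemma A.1.** The pair $f^{-1}(Y_\sigma)$ has an admissible type $(\Sigma,h)$. For $\tau$ in a bounded subset of $[1,\infty)$, the pair $f^{-1}(Y_{\sigma\sqrt\tau})$ has type $(\tau\Sigma,h^\tau)$, where $h^\tau_\alpha=\tau^{(1+|\alpha|)/2}h_\alpha$.

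**Lemma A.2.** Let $(A,B)=f^{-1}(Y_\sigma)$ and $U=(A-Z)/\sigma$. The law of $(A,B,U)$ is within $O(\sigma)$ of $p_Z(a)p_G(b)\varphi_{\Sigma(a,b)}(u)$.

**Lemma A.3.** Let $(M,h)$ and $(M',h')$ be admissible, with $M'-M\succeq\lambda I$ on $\mathbb R^k\times\mathcal G$ for some $\lambda>0$. There are probability densities $K(v\mid a,b)\le Ce^{-|v|^2/C}$ with the following property. If $(A,B)$ has type $(M,h)$ and $V\sim K(\cdot\mid A,B)$, then $(A+\sigma V,B)$ has type $(M',h')$. The constants are uniform when $\lambda$ and the constants in the hypotheses are.

**Lemma A.4.** Suppose Lemma A.3 takes $(A,B)=f^{-1}(Y_\sigma)$ to a pair $(A^\circ,B)$ of type $(S,0)$, where $S$ depends only on $z$. Then $I(A^\circ,Z;B)=O(\sigma^{3/2}\log(1/\sigma))$, with the same uniformity.

**The limit experiment.** For the lower bounds, pass to a subsequence on which $\epsilon/\delta\to c<\infty$, so that $\tau\to\tau_*=1+c^2$. Decode the same $\hat Z$ repeatedly, using independent styles $\hat G_i'$ and independent randomness, to obtain $\hat X_1,\hat X_2,\dots$. Put $(A,B)=f^{-1}(Y_\sigma)$, $(A_i,B_i)=f^{-1}(\hat X_i/\beta)$, and
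$$\xi=\Sigma(A,B)^{-1/2}\frac{A-Z}{\sigma},\qquad V_i=\frac{A_i-A}{\sigma},\qquad W_i=\frac{A_i-Z}{\sigma}.$$

Since $\operatorname{err}(\epsilon)\to0$, Lemma A.1 shows that the law of $(Z,B_i,W_i)$ tends to $p_Z(z)p_G(b)\varphi_{\tau_*\Sigma(z,b)}(w)$. All these variables are therefore tight. Along a further subsequence, $(Z,G,\xi,(B_i,V_i,W_i)_{i\ge1})$ converges in law. We use the same letters for the limit.

Before the limit, $(B_i,V_i)_i$ is generated from $(A,B)$ by a Markov kernel, and $(A,B)\to(Z,G)$ in probability. Lemma A.2 therefore gives the first of the following properties of the limit, and the second was just noted.

- **(L1)** $\xi\sim\mathcal N(0,I)$ is independent of $(Z,G,(B_i,V_i)_i)$, and $W_i=V_i+\Sigma(Z,G)^{1/2}\xi$.
- **(L2)** $(Z,B_i)\sim p_Z\otimes p_G$, and $W_i\sim\mathcal N(0,\tau_*\Sigma(Z,B_i))$ given $(Z,B_i)$.

**Theorem 4.1, item 1.** Under (D), data processing gives $I(\hat X_1;\hat G)\to0$. Since $A_1-Z\to0$ and $\hat G-G\to0$ in probability, Pinsker's inequality makes $G$ independent of $(Z,B_1)$ in the limit. Under (F), we have $B_1-\hat G_1'\to0$, because $\beta\to1$ and $\hat X_1$ is tight. Then $B_1$ is independent of $(Z,G)$ in the limit. In both cases $Z,G,B_1$ are mutually independent.

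By (L1) and (L2), for every $\theta$ and almost every $(z,b)$,
$$
\begin{aligned}
e^{\tau_*\theta^\top\Sigma(z,b)\theta/2}
&=\mathbb E[\cosh(\theta^\top W_1)\mid Z=z,B_1=b]\\
&=\mathbb E\big[\cosh(\theta^\top V_1)\,e^{\theta^\top\Sigma(z,G)\theta/2}\mid Z=z,B_1=b\big]
\ \ge\ \mathbb E\,e^{\theta^\top\Sigma(z,G)\theta/2}.
\end{aligned}
$$
By continuity, the resulting inequality holds for all $z$ and all $b\in\mathcal G$. Replace $\theta$ by $t\theta$, take logarithms, divide by $t^2$ and let $t\to\infty$. This gives $\Sigma(z,g)\preceq\tau_*\Sigma(z,b)$ for all $g,b\in\mathcal G$. Hence $1+c^2\ge\kappa_1$.

**Theorem 4.2, item 1.** Under (F), $B_j-\hat G_j'\to0$ for each $j$. So in the limit $(B_j)_{j\ne i}$ is i.i.d. with law $p_G$ and independent of $(Z,B_i,W_i)$. Before the limit, $(Z,(B_j,W_j)_j)$ is generated from $(\hat Z,Z)$ by a Markov kernel. Under (S), it is therefore independent of $G$ in the limit.

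Let $\mathcal F$ be the $\sigma$-field generated by $Z$, all the $B_j$, and all the differences $W_j-W_1=V_j-V_1$. Set
$$\Gamma=\operatorname{Cov}(W_1\mid\mathcal F),\qquad S=\mathbb E[\Gamma\mid Z,(B_j)_j].$$
We have $\Gamma=\operatorname{Cov}(W_i\mid\mathcal F)$ for every $i$. The law of total covariance gives
$$S\preceq\operatorname{Cov}(W_i\mid Z,(B_j)_j)=\tau_*\Sigma(Z,B_i).$$
The $B_i$ are almost surely dense in $\mathcal G$, so $S\preceq\tau_*\Sigma(Z,g)$ for all $g\in\mathcal G$.

In the other direction, $G$ is independent of $(\mathcal F,W_1)$, and $\xi$ is independent of $(\mathcal F,G,V_1)$. Hence
$$\Gamma=\operatorname{Cov}(W_1\mid\mathcal F,G)=\operatorname{Cov}(V_1\mid\mathcal F,G)+\Sigma(Z,G)\succeq\Sigma(Z,G).$$
Since $G$ is independent of $(\Gamma,Z)$, almost surely $\Gamma\succeq\Sigma(Z,g)$ for all $g\in\mathcal G$. The same then holds for $S$.

Thus almost every $z$ admits a matrix as in Definition 3.5 with $\kappa=\tau_*$. The set of such $z$ is closed, because these matrices are uniformly bounded and $\Sigma$ is continuous. As $p_Z>0$, it is all of $\mathbb R^k$. Hence $1+c^2\ge\kappa_2$.

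**Theorem 4.2, item 2.** Take $\epsilon=c\delta$, and fix $\eta>1$ with $\eta^4\kappa_2\le1+c^2\le\tau$. Choose $r>0$ such that
$$\eta^{-1}\Sigma(z,g)\preceq\Sigma(z',g)\preceq\eta\,\Sigma(z,g)\quad\text{whenever }|z-z'|\le r.$$
Take a smooth partition of unity $\psi(z-z_j)$ made of lattice translates of one bump supported in the ball of radius $r$. For each $z_j$, let $S_j$ be a matrix as in Definition 3.5 with $\kappa=\kappa_2$. Put $S(z)=\eta^2\sum_j\psi(z-z_j)S_j$. Then $(S,0)$ is admissible, and
$$\eta\,\Sigma(z,g)\preceq S(z)\preceq\eta^{-1}\tau\,\Sigma(z,g)\qquad(g\in\mathcal G).$$

The encoder applies Lemma A.3 to take $f^{-1}(Y_\sigma)$ to a pair $(\hat Z,\hat G)$ of type $(S,0)$. Lemma A.4 bounds the mutual information. Given $Z=z$, this type is the product law $\varphi_{S(z)}\otimes p_G$. So $\hat G'$ has law within $O(\sigma^2)$ of $p_G$, and $(\hat Z,\hat G')$ also has type $(S,0)$.

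The decoder applies Lemma A.3 again to obtain $(A',\hat G')$ of type $(\tau\Sigma,h^\tau)$, and outputs $\hat X=\beta f(A',\hat G')$. This editor is faithful. By Lemma A.1 its error is $O(\sigma^2)$.

**Theorem 4.1, item 2.** Fix $\eta>1$ with $\eta^2\kappa_1\le1+c^2$. Let $B'$ be an independent style whose law is within $O(\sigma^2)$ of $p_G$. Given $B'=b'\in\mathcal G$, use Lemma A.3 to take $f^{-1}(Y_\sigma)$ to a pair $(A^\circ,\hat G)$ of type $(S_{b'},0)$, where $S_{b'}(z)=\eta\kappa_1\Sigma(z,b')$. The bounds are uniform in $b'$, and the event $B'\notin\mathcal G$ has probability $O(\sigma^2)$.

Consequently $(A^\circ,B')$ has type $(\eta\kappa_1\Sigma,0)$. A second application of Lemma A.3 takes it to type $(\tau\Sigma,h^\tau)$. Applying $\beta f$ gives an output with error $O(\sigma^2)$.

For the faithful editor, take $\hat Z=X$ and $B'=\hat G'$, and let the decoder perform both steps. For the other editor, the encoder draws $B'\sim p_G$ and outputs $\hat Z=(A^\circ,B')$. Its decoder performs the second step and ignores $\hat G'$. By Lemma A.4,
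$$I(\hat Z,Z;\hat G)=I(A^\circ,Z;\hat G\mid B')=o(\delta).$$

**Theorem 4.1, item 3.** The encoding $\gamma(Y_\sigma)$ is a non-atomic function of $X$, so $I(\hat Z,\hat G;X)=\infty$ and the condition with $\nu=0$ holds. Item 2 makes $\epsilon=c\delta$ feasible for every $c>\sqrt{\kappa_1-1}$ and all small $\delta$. Item 1 gives the matching lower bound. ∎

### A.2 Proof of Lemma A.1

Let $J=|\det Df|$. By a change of variables, the conditional density of $((\zeta(Y_\sigma)-z)/\sigma,\gamma(Y_\sigma))$ given $Z=z$ is
$$p_\sigma(w,b\mid z)=J(z+\sigma w,b)\int p_G(b-\sigma u)\,\varphi_I(R_\sigma)\,du,\tag{2}$$
where
$$R_\sigma=\frac{f(z+\sigma w,b)-f(z,b-\sigma u)}{\sigma}=\int_0^1Df\big(z+t\sigma w,\,b-(1-t)\sigma u\big)\binom wu dt.$$
The last expression also defines $R_0$.

With $r=|(w,u)|$, Assumption 3.3 gives $r/C\le|R_\sigma|\le Cr$ and $|\partial_\sigma^jR_\sigma|\le Cr^{j+1}$ for $j=1,2$. Also $J$ and its first two derivatives are bounded. The second $\sigma$-derivative of the full integrand in (2) is therefore at most
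$$Ce^{-r^2/C}\,\big(p_G+|\nabla p_G|+|\nabla^2p_G|\big)(b-\sigma u).$$
The integral of this bound over $(w,u,b)$ is finite and does not depend on $z$ or $\sigma$. Taylor's formula gives $p_\sigma=p_0+\sigma\dot p_0+O(\sigma^2)$ in $L^1$.

As a function of $(w,u)$, $J\varphi_I(R_0)$ is the centered Gaussian density with covariance $(Df^\top Df)^{-1}$. The upper left block of this matrix is $\Sigma$, so $p_0=p_G\varphi_\Sigma$. The first derivative of the integrand at $\sigma=0$ is this Gaussian density times
$$p_G(b)\big[\nabla_z\log J\cdot w-\nabla\log p_G(b)\cdot u-R_0\cdot\dot R_0\big].$$
Here we use that $\nabla p_G=0$ wherever $p_G=0$.

The bracket is an odd polynomial of degree at most three in $(w,u)$. Integrating out $u$ leaves $p_G\varphi_\Sigma$ times an odd polynomial of degree at most three in $w$. Such a function has the form $p_G\sum_{|\alpha|\in\{1,3\}}h_\alpha\partial^\alpha\varphi_\Sigma$. The $h_\alpha$ are affine in $\nabla\log p_G$, with coefficients that are smooth functions of $Df$ and $D^2f$. So $(\Sigma,h)$ is admissible. The second claim follows by rescaling $w$. ∎

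### A.3 Proof of Lemma A.2

The density of $(A,B,U)$ is $p_Z(a-\sigma u)\,p_\sigma(u,b\mid a-\sigma u)$. By Lemma A.1, it is within $O(\sigma)$ of $p_Z(a-\sigma u)\,p_G(b)\,\varphi_{\Sigma(a-\sigma u,b)}(u)$. Now use the three bounds
$$|\varphi_{\Sigma(a-\sigma u,b)}(u)-\varphi_{\Sigma(a,b)}(u)|\le C\sigma e^{-|u|^2/C},\qquad \varphi_{\Sigma(a,b)}(u)\le Ce^{-|u|^2/C},$$
and $\|p_Z(\cdot-\sigma u)-p_Z\|_1\le\sigma|u|\,\|\nabla p_Z\|_1$. ∎

### A.4 Proof of Lemma A.3

For $b\notin\mathcal G$, take $K=\varphi_I$. For $b\in\mathcal G$, put $\Delta=M'-M$ and define coefficients $r_\alpha$ by
$$\sum_\alpha r_\alpha\partial^\alpha=-\frac12\sum_{i,j,l,m}M_{lm}\,(\partial_{z_l}\Delta_{ij})\,\partial_i\partial_j\partial_m.$$
They are bounded and Lipschitz in $z$. Let $\tilde h=h'-h-r$ and $Q=\sum_\alpha\tilde h_\alpha\,\partial^\alpha\varphi_\Delta/\varphi_\Delta$. With all fields evaluated at $(a,b)$, set
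$$K(v\mid a,b)=\varphi_\Delta(v)\,\big(1+\operatorname{clip}(\sigma Q(v))\big),$$
where $\operatorname{clip}$ truncates to $[-1,1]$. Since $Q$ is odd, $K$ is a probability density, and $K\le2\varphi_\Delta$. Since $|\operatorname{clip}(x)-x|\le x^2$, we have $\|K-\Phi_{\Delta,\tilde h}\|_1\le C\sigma^2\omega(b)^2$.

Markov kernels contract total variation, so we may replace the input law by $p_G\Phi_{M,h}$ at cost $O(\sigma^2)$. Styles with $\sigma\omega(b)>1$ contribute $O(\sigma^2)$ to both the input and the target, because
$$\mathbb E\big[(1+\sigma\omega(G))\mathbf 1_{\sigma\omega(G)>1}\big]\le2\sigma^2\,\mathbb E\,\omega(G)^2.$$
Fix $b\in\mathcal G$ with $\sigma\omega(b)\le1$. Up to an $L^1$ error $O(\sigma^2\omega^2)$, the rescaled output density is $p_G(b)$ times
$$\int\Phi_{M,h}(w\mid z,b)\,\Phi_{\Delta,\tilde h}(w'-w\mid z+\sigma w,b)\,dw.\tag{3}$$

Taylor's formula and the heat equation give, in $L^1(dv)$,
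$$\Phi_{\Delta,\tilde h}(v\mid z+\sigma w,b)=\Phi_{\Delta,\tilde h}(v\mid z,b)+\frac\sigma2\sum_{i,j,l}w_l(\partial_{z_l}\Delta_{ij})\,\partial_i\partial_j\varphi_\Delta(v)+O\big(\sigma^2\omega\,(1+|w|^2)\big).$$
Insert this in (3), and use
$$w_l\varphi_M=-\sum_mM_{lm}\partial_m\varphi_M,\qquad \partial^\alpha\varphi_M*\partial^{\alpha'}\varphi_\Delta=\partial^{\alpha+\alpha'}\varphi_{M'}.$$
Then (3) equals
$$\varphi_{M'}+\sigma\sum_\alpha(h_\alpha+\tilde h_\alpha+r_\alpha)\,\partial^\alpha\varphi_{M'}+O(\sigma^2\omega^2)=\Phi_{M',h'}+O(\sigma^2\omega^2).$$
Integrating the error against $p_G$ completes the proof. ∎

### A.5 Proof of Lemma A.4

Let $W=(A^\circ-Z)/\sigma$, and let $P$ be the law of $(Z,W,B)$. Let $\pi(b)\propto(1+|b|)^{-d_G-1}$ be a probability density, and let $Q$ have density
$$p_Z(z)\,\varphi_{S(z)}(w)\,\big[(1-\sigma^2)p_G(b)+\sigma^2\pi(b)\big].$$
Under $Q$, the last coordinate is independent of the others. Hence $I(A^\circ,Z;B)\le D_{\rm KL}(P\|Q)$. Also $d_{\rm TV}(P,Q)=O(\sigma^2)$.

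By (2), $p_\sigma(w,b\mid z)\le C\sigma^{-d_G}e^{-|w|^2/C}$. Since $K$ is bounded, the conditional density of $(W,B)$ is at most $C\sigma^{-d_G}$. So $L=dP/dQ$ satisfies
$$1+\log_+L\le C\big(\log(1/\sigma)+|W|^2+\log(1+|B|)\big).$$
We have $|W|\le C|N|+|V|$ with $V\sim K$, and $\mathbb E|B|^2\le C$. The right side therefore has $L^4(P)$ norm $O(\log(1/\sigma))$.

Finally, $\log L\le(1-1/L)_+(1+\log_+L)$ and $\mathbb E_P(1-1/L)_+=d_{\rm TV}(P,Q)$. Hölder's inequality gives $D_{\rm KL}(P\|Q)\le C\,d_{\rm TV}(P,Q)^{3/4}\log(1/\sigma)$. ∎

## B Proof of Theorem 4.3

**The inequalities.** The bound $\kappa_1\le\kappa_2$ follows from transitivity of $\preceq$. Taking $S=\kappa_1\Sigma(z,g_0)$ for any $g_0\in\mathcal G$ gives $\kappa_2\le\kappa_1^2$.

For the dimension bound we use John's theorem [18]: every origin-symmetric convex body $\mathcal K\subset\mathbb R^k$ satisfies $E\subset\mathcal K\subset\sqrt k\,E$ for some centered ellipsoid $E$. Write $E(M)=\{x:x^\top M^{-1}x\le1\}$, so that $E(M)\subset E(M')$ exactly when $M\preceq M'$. The body
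$$\mathcal K=\bigcap_{g\in\mathcal G}E(\kappa_1\Sigma(z,g))$$
contains every $E(\Sigma(z,g))$ with $g\in\mathcal G$. Define $S$ by $E(S)=\sqrt k\,E$. Then $\Sigma(z,g)\preceq S\preceq k\kappa_1\Sigma(z,g)$.

**An extremal family of matrices.** Put
$$r=\sqrt\kappa\,\frac{1+\sqrt{\kappa k}}{\sqrt\kappa+\sqrt k},\qquad P_u=I+(r-1)uu^\top.$$
Direct calculation gives $1<r<\kappa$ and $\kappa-r=(r-1)\sqrt{\kappa/k}$. Our family consists of $P_u$ for the standard basis vectors $u$, and $P_v^{-1}$ for $v\in\{\pm k^{-1/2}\}^k$. As with mutually unbiased bases, $(u^\top v)^2=1/k$ for all such $u,v$.

We have $r^{-1}I\preceq P_v^{-1}\preceq I\preceq P_u\preceq rI$. So every comparison within the family holds with factor at most $r$, except $P_u\preceq\lambda P_v^{-1}$. The least such $\lambda$ is the top eigenvalue of $P_vP_u$.

This product is the identity on $\operatorname{span}(u,v)^\perp$. On $\operatorname{span}(u,v)$ it has determinant $r^2$ and trace $2r+(r-1)^2/k$. Its eigenvalues there solve $(\lambda-r)^2=\lambda(r-1)^2/k$, and the larger root is $\kappa$. Thus $\kappa_1=\kappa$.

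Suppose $P_u\preceq S\preceq tP_v^{-1}$ for all $u,v$. Then $u^\top Su\ge r$ and $v^\top Sv\le t/r$. Averaging over $u$ and over $v$ gives $r\le\operatorname{tr}(S)/k\le t/r$, so $t\ge r^2$. The choice $S=rI$ attains this value for the whole family. Thus $\kappa_2=r^2$.

**Realization by a mixing function.** List the family as $\Sigma_1,\dots,\Sigma_n$, and choose $m$ with $m^{-2}I\preceq\Sigma_i$ for all $i$. Let $d_G=k$. Take $p_G=\psi^2$, where $\psi$ is smooth and its support is a union of $n$ disjoint closed balls. Let $\phi:\mathbb R^k\to\mathbb R^k$ be smooth and compactly supported, with $\phi(g)=(\Sigma_i-m^{-2}I)^{1/2}g$ near the $i$th ball. Take $Z$ standard Gaussian and
$$f(z,g)=\big(m(z-\phi(g)),\,g\big).$$
Assumptions 3.3–3.4 hold. Since $\zeta(x_1,x_2)=x_1/m+\phi(x_2)$, we get $\Sigma(z,g)=\Sigma_i$ on the $i$th ball.

**The worst-case ratio.** The inequalities above give
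$$\frac{\kappa_2-1}{\kappa_1-1}\le\min\Big\{\kappa_1+1,\ k+\frac{k-1}{\kappa_1-1}\Big\}\le k+1.$$
In the examples, the left side tends to $k$ as $\kappa\to\infty$. For $k=1$ it always equals $1$. ∎

## C Proof of Theorem 4.4

### C.1 Main proof

Let $\rho_a=\mathbb E\,\varphi_{\Sigma(a,G)}$. These densities are uniformly sub-Gaussian, and $\|\rho_a-\rho_z\|_1\le C|a-z|$. We use two lemmas, proved in Sections C.2 and C.3.

**Lemma C.1.** If $\Sigma(a,G)$ is not almost surely constant, there is $C_a<\infty$ such that
$$d_{\rm TV}(\rho_a*\mu,\varphi_M)\ge e^{-C_a(1+\|M\|)}$$
for every probability measure $\mu$ and every $M\succ0$.

**Lemma C.2.** There are constants $C_0,C$ such that, for each integer $m\ge1$ and $\ell=C_0m$, there is a Markov kernel $a\mapsto\mu_a$ with
$$\|\rho_a*\mu_a-\varphi_{\ell I}\|_1\le C4^{-m},\qquad \|\mu_a-\mu_z\|_1\le C(4^{-m}+|a-z|).$$

Given $(Z,G)$, the sample $X_{t_0}$ has the law of $\sqrt{1-s^2}f(Z,G)+sN$, where $s^2=1-e^{-2t_0}(1-\delta^2)\asymp\delta^2$. Replacing it by $Y_s$ changes the joint law with $Z$ by at most $s\,\mathbb E|f(Z,G)|=O(\delta)$. We make this replacement and write
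$$A=\hat Z=\zeta(Y_s),\qquad U=(A-Z)/s,\qquad \tilde\sigma=\sigma\sqrt\tau.$$

**Lower bound.** Suppose the encodings are $\epsilon$-editable. We may assume $\epsilon\le\sqrt\delta$, so that $\tilde\sigma=O(\sqrt\delta)$. Put $(A',B')=f^{-1}(\hat X/\beta)$, $V=(A'-A)/s$ and $\lambda=\tilde\sigma^2/s^2$. By editability and Lemma A.2 at level $\tilde\sigma$, the law of $(A',B',U+V)$ is within $O(\sqrt\delta)$ of
$$p_Z(a)\,p_G(b)\,\varphi_{\lambda\Sigma(a,b)}(w).$$

The pair $(A',B')$ is generated from $A$ and independent randomness. By Lemma A.2 at level $s$, we may take the conditional law of $U$ given $(A,A',B')$ to be $\rho_A$, at cost $O(\delta)$. We may then replace $\rho_A$ by $\rho_{A'}$, at cost
$$\mathbb E\min\{1,C|A-A'|\}=O(s+\epsilon+\tilde\sigma)=O(\sqrt\delta).$$
Now $U$ and $V$ are independent given $(A',B')$. Let $\mu_{a,b}$ be the conditional law of $V$. The average distance between conditional laws is at most twice the distance between the joint laws. Therefore
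$$\iint d_{\rm TV}\big(\rho_a*\mu_{a,b},\,\varphi_{\lambda\Sigma(a,b)}\big)\,p_Z(a)p_G(b)\,da\,db=O(\sqrt\delta).\tag{4}$$

Let $E_n$ be the set of $a$ for which the conclusion of Lemma C.1 holds with $C_a=n$. It is closed, since $a\mapsto\rho_a$ is continuous in $L^1$. Because $\kappa_1>1$, the union of the $E_n$ contains a nonempty open set. So $\mathbb P(Z\in E_n)>0$ for some fixed $n$.

Equation (4) now gives $e^{-n(1+C\lambda)}=O(\sqrt\delta)$, so $\lambda=\Omega(\log(1/\delta))$. Since $\lambda s^2=\sigma^2+\epsilon^2/\beta^2$, we obtain $\epsilon=\Omega(\delta\sqrt{\log(1/\delta)})$.

**Upper bound.** Take $m=\lceil\log(1/\delta)\rceil$ in Lemma C.2. The decoder first forms $A^\circ=A+sV$ with $V\sim\mu_A$. Given $Z=z$, replacing $\mu_A$ by $\mu_z$ costs $O(\delta)$, and by Lemma A.1 the law of $U$ is within $O(\delta)$ of $\rho_z$. So the law of $A^\circ$ is within $O(\delta)$ of $\mathcal N(z,s^2\ell I)$. Also, the law of $\hat G'$ is within $O(\delta)$ of $p_G$.

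Set $\epsilon=C_1\delta\sqrt{\log(1/\delta)}$ and $\vartheta=s^2\ell/\tilde\sigma^2$. For a large fixed $C_1$, $\vartheta$ is bounded away from zero and $\vartheta I\preceq\Sigma/2$ everywhere. With $\tilde\sigma$ in place of $\sigma$, the pair $(A^\circ,\hat G')$ is within $O(\delta)$ of a pair of type $(\vartheta I,0)$.

The decoder applies Lemma A.3 at this scale with target type $(\Sigma,h)$, and then applies $\beta f$. It is faithful. By Lemma A.1 its error is $O(\delta+\tilde\sigma^2)=O(\delta)$, which is below $\epsilon$ for small $\delta$. ∎

### C.2 Proof of Lemma C.1

Choose a unit vector $u$ for which $\Lambda=u^\top\Sigma(a,G)u$ is not constant, and project onto $u$. It suffices to bound $\eta=d_{\rm TV}(U+V,\Gamma)$ from below. Here $U=\sqrt\Lambda\,\xi$ with $\xi$ an independent standard Gaussian, $V$ is independent of $U$, and $\Gamma\sim\mathcal N(0,v)$ with $v\le\|M\|$.

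The function $t\mapsto\mathbb Ee^{t\Lambda}$ is entire and of exponential type. By Hadamard's factorization theorem, if it had no zeros it would equal $e^{ct}$, and $\Lambda$ would be constant. So some $\theta\in\mathbb C$ satisfies
$$\mathbb Ee^{\theta U}=\mathbb Ee^{\theta^2\Lambda/2}=0.$$

Let $n=1+v$ and $V'=V\mathbf 1_{|V|\le Rn}$, with $R$ to be chosen. Since $U$ is symmetric,
$$\mathbb P(|V|>Rn)\le2\,\mathbb P(|U+V|>Rn)\le2\eta+4e^{-R^2n/2}.$$
Thus $U+V'$ and $\Gamma$ can be coupled to differ with probability at most $\eta'=3\eta+4e^{-R^2n/2}$. Since $\mathbb Ee^{\theta(U+V')}=0$, the Cauchy–Schwarz inequality gives
$$e^{-|\theta|^2v/2}\le|\mathbb Ee^{\theta\Gamma}|\le\sqrt{\eta'}\,\big(\|e^{\theta\Gamma}\|_2+\|e^{\theta(U+V')}\|_2\big)\le\sqrt{\eta'}\,e^{C(1+R)n},$$
where $C$ depends only on $\theta$ and the law of $\Lambda$.

Hence $\eta'\ge e^{-C'(1+R)n}$. Fix $R$ so large that $4e^{-R^2n/2}$ is at most half of this bound for all $n\ge1$. Then $\eta\ge\frac16e^{-C'(1+R)n}$. ∎

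### C.3 Proof of Lemma C.2

Let $T_a$ denote convolution with $\rho_a$, and put $r_t=(\mathrm{Id}-T_a)\varphi_{tI}/\varphi_{tI}$. We first show that, for some $C_0$ independent of $a$,
$$\|r_t\|_{L^p(\varphi_{tI})}\le\tfrac18\qquad\text{whenever }p\ge1\text{ and }t\ge C_0p.\tag{5}$$
Under $\varphi_{tI}$, the ratio $\varphi_{tI}(\cdot-u)/\varphi_{tI}$ has the law of $e^{x\xi-x^2/2}$, where $x=|u|/\sqrt t$ and $\xi\sim\mathcal N(0,1)$. Differentiating in $x$ and shifting the Gaussian gives
$$\|e^{x\xi-x^2/2}-1\|_p\le\int_0^xe^{(p-1)v^2/2}\,\|\xi+(p-1)v\|_p\,dv\le(y+y^2)e^{y^2/2},$$
where $y=x\sqrt p\le|u|/\sqrt{C_0}$. Average over $u\sim\rho_a$ by Minkowski's inequality. Since $\rho_a$ is uniformly sub-Gaussian, (5) follows for large $C_0$.

Define the truncated Neumann series
$$\nu_a=\sum_{j=0}^{m-1}n_j,\qquad n_j=(\mathrm{Id}-T_a)^j\varphi_{\ell I}.$$
It has total mass one, and $\rho_a*\nu_a=\varphi_{\ell I}-n_m$.

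For $1\le j\le m$, $n_j$ is the $j$-fold convolution power of $r_{\ell/j}\,\varphi_{(\ell/j)I}$. So $u_j=n_j/\varphi_{\ell I}$ is the conditional expectation of $\prod_{i\le j}r_{\ell/j}(\xi_i)$ given $\sum_i\xi_i$, for independent $\xi_i\sim\mathcal N(0,(\ell/j)I)$. Jensen's inequality and (5) with $p=m/j$ give
$$\|u_j\|_{L^{m/j}(\varphi_{\ell I})}\le8^{-j}.$$
In particular $\|n_m\|_1\le8^{-m}$. Since $\sum_{j\ge1}2^{-j}=1$, the negative part of $\nu_a$ has mass at most
$$\sum_{j=1}^{m-1}\int|u_j|\,\mathbf 1_{|u_j|>2^{-j}}\,\varphi_{\ell I}\le\sum_{j=1}^{m-1}2^{-j}\int(2^j|u_j|)^{m/j}\varphi_{\ell I}\le4^{-m}.$$
Let $\mu_a$ be the positive part of $\nu_a$, normalized to have mass one. Then $\|\mu_a-\nu_a\|_1\le2\cdot4^{-m}$, which proves the first claim.

Each convolution factor of $n_j$ has $L^1$ norm at most $1/8$, and changes by at most $\|\rho_a-\rho_z\|_1$ when $a$ is replaced by $z$. Telescoping gives
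$$\|\nu_a-\nu_z\|_1\le\sum_{j\ge1}j\,8^{1-j}\,\|\rho_a-\rho_z\|_1\le C|a-z|,$$
which proves the second claim. ∎
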